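# The Spectrum of MDDO: Sharp Limits on the Directions a Response Can Reveal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Martingale Difference Divergence Operator (MDDO) ranks the directions of a functional predictor by their relevance to a response in $\mathbb R^q$. We ask which operators arise in this way. For Gaussian and elliptical predictors we give a complete answer, with no condition on the link function: a positive compact operator with eigenvalues $\mu_k$ is a whitened MDDO if and only if $\sum_{k\le N}k^{1+1/q}\mu_k=O(\log N)$. For every response distribution with finite variance, we find the sharp constant in this bound. It is set by the critical point of Gaussian multiplicative chaos. In particular, for a uniform response on $[0,1]$, the largest possible $d$-th eigenvalue is asymptotic to $12\log d/(\pi^2d^3)$. We deduce that, in the proportional regime and with the most favorable link, the generalized eigenvector estimator needs order $d/\log d$ samples per retained coordinate to recover $d$ directions.

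## 1 Introduction

Supervised dimension reduction replaces a curve $X$ by a few linear features that are informative about a response $Y$. Tian et al. [1, 2] obtain these features from the leading eigenfunctions of

$$M=\mathrm{MDDO}(X|Y)=-\mathbb E\big[X\otimes X'\,|Y-Y'|\big],$$

where $(X',Y')$ is an independent copy of $(X,Y)$. Their method, Functional Slicing-Free Inverse Regression (FSFIR), allows any finite number $d$ of relevant directions, even for a scalar response. But can one response carry a strong signal about many directions at once? More precisely, **which operators are MDDOs?**

Three kinds of existing result stop short of an answer. (1) *Rank conditions:* coverage says that $d$ eigenvalues are positive, but not how large they can be. (2) *Bounds for slicing:* eigenvalue bounds for sliced inverse regression (SIR) require regularity of $y\mapsto\mathbb E[X|Y=y]$. (3) *Kernel asymptotics:* the distance kernel gives the bound $O(d^{-1-1/q})$, which turns out to be too large by almost a full power of $d$.

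**Major Contributions**

- **Characterization:** We determine all MDDOs of Gaussian and elliptical predictors (Theorem 1).
- **Sharp Threshold:** For each response law, we find the constant that separates attainable spectral tails from unattainable ones (Theorem 2).
- **Extremal Signal Strength:** We compute the largest possible $d$-th eigenvalue to first order (Theorem 3).
- **Sample Complexity:** With spectral cutoff $m$, we locate the best-case recovery threshold at $n\asymp md/\log d$ (Theorem 4).

**Organization.** Section 2 reviews earlier work and Section 3 introduces the whitened operator. Section 4 describes its possible spectra, Section 5 turns to estimation, and Section 6 concludes. All proofs are in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\lambda_k(T)$ for the $k$-th largest eigenvalue. "Positive" means positive semi-definite. For all $r>0$, $\|f\|_r=(\int|f|^r)^{1/r}$. Throughout, $\alpha=2+1/q$. For a nonincreasing sequence $a_k\ge0$, put $a(t)=a_{\lceil t\rceil}$ and

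$$\Lambda_N(a)=\sum_{k\le N}k^{\alpha-1}a_k,\qquad \Lambda(a)=\limsup_{N\to\infty}\frac{\Lambda_N(a)}{\log N}.$$

We apply these functionals to an operator through its eigenvalues. Constants $c,C>0$ may change from line to line.

## 2 Related Work

**Slicing-Free Inverse Regression.** The matrix version of $M$ is due to Lee and Shao [3], and Mai et al. [4] used it for high-dimensional dimension reduction. Cumulative slicing [5] is a close relative. The functional convergence rates in [1, 2], and the minimax theory of Chen et al. [6], keep $d$ fixed and absorb the signal strength into constants.

**Large Structural Dimension.** The closest result is Theorem 2 of Huang, Tian and Lin [7]. For a standard Gaussian predictor and scalar response, they bound the $d$-th eigenvalue of $\mathrm{var}(\mathbb E[X|Y])$ by $C\log d/d$ and show that this order is attained. They assume that the inverse regression curve is stable under $O(d)$ slices. Our Lemma 2 is a version of the entropy bound they use, which is known elsewhere as the level-one inequality [8]. For MDDO we need no stability assumption, allow every $q$, obtain exact constants, and describe the whole spectrum. Lin, Zhao and Liu [9] showed that SIR is inconsistent in proportional dimension. Theorem 4 quantifies the corresponding loss for MDDO as $d$ grows.

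**Spectral Asymptotics and Gaussian Couplings.** Birman and Solomyak [10] established Weyl laws for homogeneous kernels, and we use the classical method of localizing to cubes. By van Handel's theorem [11], every subgaussian vector is a conditional mean of a Gaussian vector, up to a universal factor. A sharp threshold cannot afford that factor. We use instead Kahane's multiplicative chaos [12], viewed as a random shift of Gaussian measure as in Shamov [13]. Our estimate for it is a fractional-moment argument in the tradition of Kahane and Peyrière [14]. We know of no earlier link between this theory and inverse regression.

## 3 The Whitened MDDO

**Setup.** Fix a nonsingular trace-class covariance $\Gamma$ on $\mathcal L_2([0,1])$. Write the centered predictor as $X=\sum_j\sqrt{\lambda_j(\Gamma)}\,\omega_j\phi_j$, where the scores $\omega=(\omega_j)$ are uncorrelated with unit variance. We assume $\mathbb E|Y|^2<\infty$. Let $\nu$ be the law of $Y$ and $f$ the density of its absolutely continuous part. A singular part is allowed.

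**Definition 1 (Whitened MDDO).** Let $W$ be the operator on $\ell^2$ with entries $W_{jk}=-\mathbb E[\omega_j\omega_k'|Y-Y'|]$, and let $\mu_k=\lambda_k(W)$.

In the basis $(\phi_j)$ we have $M=\Gamma^{1/2}W\Gamma^{1/2}$, so describing the possible $W$ describes the possible $M$. Under the assumptions of [1], the positive $\mu_k$ are the nonzero eigenvalues of $M\beta=\mu\Gamma\beta$.

**Assumption 1 (Elliptical Symmetry).** $\omega=Sg$, where $g$ is a sequence of independent standard normals, and $S\ge0$ is independent of $g$ with $\mathbb ES^2=1$.

By Schoenberg's theorem [15], this holds exactly when all finite-dimensional marginals of $\omega$ are spherically symmetric. An *elliptical model* is any joint law of such $(S,g)$ with $Y$. It is *Gaussian* if $S=1$. It is a *$d$-index model* if $Y$ is conditionally independent of $X$ given $d$ indices $\langle\beta_j,X\rangle$.

Let $c_q=\pi^{(q+1)/2}/\varGamma(\frac{q+1}2)$. The identity [16, Lemma 1]

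$$|y|=\frac1{c_q}\int_{\mathbb R^q}\frac{1-\cos(\xi\cdot y)}{|\xi|^{q+1}}\,d\xi \tag{1}$$

provides a map $\Phi$ into a real Hilbert space $\mathcal F$ with $\Phi(0)=0$ and $\|\Phi(y)-\Phi(y')\|^2=2|y-y'|$. Let $K$ be the positive trace-class operator on $L^2(\nu)$ with kernel

$$\langle\Phi(y),\Phi(y')\rangle=|y|+|y'|-|y-y'|.$$

Define the contraction $A:\ell^2\to L^2(\nu)$ by $Ah=\mathbb E[\langle h,\omega\rangle\,|\,Y]$. Its adjoint is $A^*u=\mathbb E[\omega\,u(Y)]$.

**Lemma 1 (Factorization and Shrinkage).**

(i) $W=A^*KA$.

(ii) Suppose $W$ comes from a Gaussian (respectively, elliptical) model. Then so does every positive compact $W'$ with $\lambda_k(W')\le\lambda_k(W)$ for all $k$, with the same response law.

## 4 The Attainable Spectra

### 4.1 Which Operators Are MDDOs

**Theorem 1 (Characterization).** For a positive compact operator $W$ on $\ell^2$ with eigenvalues $\mu_k$, the following are equivalent.

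(i) $W$ is the whitened MDDO of an elliptical model with a square-integrable response in $\mathbb R^q$.

(ii) $W$ is the whitened MDDO of a Gaussian model whose response is uniform on a cube in $\mathbb R^q$.

(iii) $\sum_{k\le N}k^{1+1/q}\mu_k=O(\log N)$.

The constant in (iii) is free because rescaling $Y$ rescales $W$. Once the response law is fixed, there is a threshold.

### 4.2 The Sharp Constant

Let $\Omega_q$ be the volume of the unit ball of $\mathbb R^q$, and put

$$\gamma_q=\frac{\Omega_q^{1+1/q}}{\pi c_q},\qquad C_{\rm G}(f)=\gamma_q\|f\|_{2q/(2q+1)}^2,\qquad C_{\rm E}(f)=\gamma_q\|f\|_{q/(q+1)}.$$

Thus $\gamma_1=4/\pi^2$. Hölder's inequality and the moment condition give $C_{\rm G}\le C_{\rm E}<\infty$.

In the next two theorems, fix $\nu$ and consider either all Gaussian models or all elliptical models with $Y\sim\nu$. Write $C_\star$ for the corresponding constant.

**Theorem 2 (Sharp Threshold).**

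(i) Uniformly over the models, $\Lambda_N(W)\le(C_\star(f)+o(1))\log N$.

(ii) If $a_k\ge0$ is nonincreasing and $\Lambda(a)<C_\star(f)$, then some model has $\mu_k=a_k$ for all large $k$.

**Theorem 3 (Extremal Signal Strength).** As $d\to\infty$,

$$\sup_{\rm models}\mu_d=\Big(\big(2+\tfrac1q\big)C_\star(f)+o(1)\Big)\frac{\log d}{d^{2+1/q}}.$$

The supremum is unchanged if it is restricted to $d$-index models.

**Interpretation: A Budget Shared Across Scales.** Locating the response in one of $N$ cells conveys at most $\log N$ nats about the predictor. Theorem 2 converts this budget into eigenvalues and shows that every allocation strictly within it is feasible. A power law $\mu_k\sim ck^{-2-1/q}$ is possible for $0<c<C_\star$ and impossible for $c>C_\star$. The extra logarithm in Theorem 3 comes from spending the whole budget at one scale. When $f\ne0$, no single model attains it for all large $d$.

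**Example.** For $Y$ uniform on $[0,1]$, both classes give

$$\sup\mu_d\sim\frac{12\log d}{\pi^2d^3}.$$

Ellipticity matters here. Take $\omega_j=\sqrt2\cos(\pi jY)$ for $j\le d$, and let the other scores be independent Gaussians. Linearity and coverage hold, yet $\mu_d=2/(\pi d)^2$.

For $q=1$ we also have $W=2\int\mathbb E[\omega1_{Y\le t}]^{\otimes2}dt$. Replacing a continuous response by its uniform transform therefore makes $W/2$ the whitened cumulative slicing operator [5]. Its extremal $d$-th eigenvalue is asymptotic to $6\log d/(\pi^2d^3)$ for every continuous response law.

## 5 Sample Complexity with Many Directions

Consider a fixed Gaussian $d$-index model whose $\beta_j$ lie in the span of finitely many $\phi_k$, so that large cutoffs cause no bias. As in [1], let $\widehat M_m$ and $\widehat\Gamma_m$ be the sample MDDO and covariance of $n$ centered observations projected on $\phi_1,\dots,\phi_m$.

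We estimate the directions by the top $d$ solutions of $\widehat M_m\beta=\mu\widehat\Gamma_m\beta$. This is the generalized eigenvalue formulation in [1, 4]. Let $\mathcal O_n\in[0,d]$ be the sum of squared population canonical correlations between the estimated and true indices.

**Theorem 4 (Recovery Threshold).** Fix $\nu$ with $f\neq0$, and fix $\varepsilon\in(0,1)$. There are $c_1,c_2>0$, depending only on $\nu$ and $\varepsilon$, such that the following hold for every fixed $d\ge2$ as $n\to\infty$ and $m/n\to\delta\in(0,1)$.

(i) If $\delta\ge c_2\log d/d$, then $\mathbb P(\mathcal O_n\le\varepsilon d)\to1$ in every such model with $Y\sim\nu$.

(ii) If $\delta\le c_1\log d/d$, then $\mathbb P(\mathcal O_n\ge(1-\varepsilon)d)\to1$ in some such model.

**Interpretation.** Part (i) includes noiseless responses and links designed to favor the estimator. Well below $md/\log d$ samples, it misses almost all of the subspace.

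## 6 Discussion

The spectrum of MDDO decays quickly under every link. By Theorem 3, the eigenvalues after the $k$-th sum to $O(k^{-1-1/q}\log k)$, even if the response depends on infinitely many directions. A steep scree plot is therefore not, by itself, evidence of a small structural dimension.

**Limitations and Future Directions.** Theorem 2 does not decide the boundary case $\Lambda(a)=C_\star(f)$. Theorem 4 gives the order of the threshold but not its constant. It also does not cover Algorithm 1 of [1], which diagonalizes $\widehat M_m$ before inverting $\widehat\Gamma_m$.

# Supplementary Materials

Besides textbook facts, the proofs use two published theorems.

- **Zador's theorem** [17, Theorem 6.2]. Let $\rho$ be a finite measure on $\mathbb R^q$ with finite second moment, whose absolutely continuous part has density $p$. Then $L^{1/q}\inf_{\#Z\le L}\int\mathrm{dist}(y,Z)\,d\rho\to z_q\|p\|_{q/(q+1)}$, where $z_q$ depends only on $q$.
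- **Talagrand's inequality** [18]. If a random vector $\zeta$ has relative entropy $H$ with respect to standard Gaussian measure, it can be coupled with a standard Gaussian $g$ so that $\mathbb E|\zeta-g|^2\le2H$.

## A Proof of Lemma 1

For (i), condition on $(Y,Y')$. The terms $|y|+|y'|$ contribute nothing because $Ah$ has mean zero.

For (ii), let $J$ send the $k$-th eigenvector of $W'$ to $\sqrt{\lambda_k(W')/\lambda_k(W)}$ times that of $W$, and let $J$ vanish on the null space of $W'$. Then $\|J\|\le1$ and $W'=J^*WJ$. With a fresh standard normal sequence $\tilde g$, define $g'$ by

$$\langle h,g'\rangle=\langle Jh,g\rangle+\langle(I-J^*J)^{1/2}h,\tilde g\rangle.$$

This is a standard normal sequence independent of $S$. Replacing $g$ by $g'$ replaces $A$ by $AJ$. ∎

## B A Preliminary Upper Bound

Fix $\nu$ and one of the two classes. For positive compact operators $T$ that depend on the model and have uniformly bounded norm, set

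$$\overline\Lambda(T)=\limsup_N\ \sup_{\rm models}\frac{\Lambda_N(T)}{\log N}.$$

Replacing $\Lambda_N(a)$ by $\int_0^Nt^{\alpha-1}a(t)dt$ changes neither $\Lambda$ nor $\overline\Lambda$. If $T\le T_1+T_2$, Weyl's inequality gives $\lambda_{\lceil s+t\rceil}(T)\le\lambda_{\lceil s\rceil}(T_1)+\lambda_{\lceil t\rceil}(T_2)$. Hence, for $0<\varepsilon<1$,

$$\overline\Lambda(T)\le(1-\varepsilon)^{-\alpha}\,\overline\Lambda(T_1)+\varepsilon^{-\alpha}\,\overline\Lambda(T_2). \tag{2}$$

If $T=\sum_kv_k\otimes v_k$ is trace class, projecting off $v_1,\dots,v_j$ shows that $\sum_{k>j}\lambda_k(T)\le\sum_{k>j}\|v_k\|^2$. Summation by parts then gives

$$\Lambda_N(T)\le\sum_k\min(k,N)^{\alpha-1}\|v_k\|^2. \tag{3}$$

**Lemma 2.** Let $\eta(t)=t\log(1/t)$. In an elliptical model, every random variable $0\le w\le1$ satisfies

$$\|\mathbb E[\omega w]\|^2\le2\,\mathbb E[S^2w]\,\eta(\mathbb Ew). \tag{4}$$

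If $Q$ is the conditional expectation in $L^2(\nu)$ for a partition with at most $L$ cells, then every positive trace-class $R$ satisfies

$$\|R^{1/2}A\|_{\rm HS}\le\sqrt{2\|R\|\log L}+\sqrt{\mathrm{tr}((I-Q)R)}. \tag{5}$$

*Proof.* Put $p=\mathbb E[w|S]$ and $Z=\langle h,g\rangle$, with $\|h\|=1$. On $\{p>0\}$, Jensen's inequality gives

$$\exp\big(t\,\mathbb E[Zw|S]/p\big)\le\mathbb E[e^{tZ}w|S]/p\le e^{t^2/2}/p.$$

Optimizing in $t$ and then in $h$ yields $\|\mathbb E[\omega w]\|\le\mathbb E[S\sqrt p\sqrt{2\eta(p)}]$. Cauchy–Schwarz and the concavity of $\eta$ give (4).

Grouping the factors the other way gives $\|\mathbb E[\omega w]\|^2\le2\,\mathbb Ew\cdot\mathbb E[S^2\eta(p)]$. Applying this to the indicators of the cells $D$,

$$\|QA\|_{\rm HS}^2=\sum_D\frac{\|\mathbb E[\omega1_D(Y)]\|^2}{\nu(D)}\le2\,\mathbb E\Big[S^2\sum_D\eta\big(\mathbb P(Y\in D|S)\big)\Big]\le2\log L.$$

Now (5) follows from $A=QA+(I-Q)A$ and $\|A\|\le1$. ∎

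**Lemma 3.** For a Borel set $B$, put $K_B=1_BK1_B$ and $\theta=\|f1_B\|_{q/(q+1)}$. There are partitions with at most $L+1$ cells, with conditional expectations $Q_L$, such that each of

$$\limsup_L L^{1/q}\,\mathrm{tr}((I-Q_L)K_B),\qquad\limsup_kk^{\alpha-1}\lambda_k(K_B),\qquad\overline\Lambda(A^*K_BA)$$

is at most $C\theta$, where $C$ depends only on $q$.

*Proof.* Partition $B$ by the Voronoi cells of a set $Z$ of $L$ points, and add the cell $B^c$. The trace is the mean within-cell variance of $1_B(Y)\Phi(Y)$, so it is at most $2\int_B\mathrm{dist}(y,Z)\,d\nu$. Zador's theorem gives the first bound. The trace also dominates $\sum_{k>L+1}\lambda_k(K_B)\ge L\lambda_{2L+1}(K_B)$, which gives the second.

Let $(\kappa_k,u_k)$ be the eigenpairs of $K_B$. Fix $b>\limsup k^{\alpha-1}\kappa_k$, and choose $k_0$ with $k^{\alpha-1}\kappa_k\le b$ for $k>k_0$. By (3), uniformly over models,

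$$\Lambda_N(A^*K_BA)\le O(1)+\|R^{1/2}A\|_{\rm HS}^2,\qquad R=\sum_{k>k_0}\min(k,N)^{\alpha-1}\kappa_k\,u_k\otimes u_k.$$

Here $\|R\|\le b$ and $R\le N^{\alpha-1}K_B$. Apply (5) with $Q_L$ for $L=N^{q+1}$. Its last term is $O(1)$, so $\overline\Lambda(A^*K_BA)\le2(q+1)b$. ∎

## C Reduction to Periodic Kernels

If $f=0$, Lemma 3 already proves Theorem 2. Assume now that $f\ne0$.

By Lusin's theorem, there is a compact set $B_0$ on which $\nu$ is absolutely continuous and $f$ is continuous and positive, with $\int_{B_0^c}(f+f^{q/(q+1)})$ arbitrarily small. Let $D_1,\dots,D_J$ be the open cubes of the grid $\ell\mathbb Z^q$ that meet $B_0$. Choose a compact $B\subset B_0\cap\bigcup_iD_i$ with $\mathrm{vol}(B_0\setminus B)\le\ell$. Put

$$f_i=\sup_{B_0\cap D_i}f,\qquad f_0=\sum_if_i1_{D_i},\qquad\chi=f_0-f1_B.$$

As $\ell\to0$, compactness gives $\mathrm{vol}(\bigcup D_i\setminus B)\to0$ and $\sup_B|\chi|\to0$. Thus $\|\chi\|_2\to0$ and $C_\star(f_0)\to C_\star(f1_{B_0})$.

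Set $s_i=1$ in the Gaussian case and $s_i=f_i^{-1/(q+1)}/\int f_0^{q/(q+1)}$ in the elliptical case. Define

$$r_i=(f_i^2s_i)^{1/(2q+1)},\qquad V=\sum_i\ell^qr_i^q.$$

In both cases, substitution gives $\gamma_qV^\alpha=C_\star(f_0)$. For small $\ell$, the numbers $f_i,r_i,V$ are bounded above and away from zero by constants that depend on $B_0$ but not on $\ell$.

Let $\Xi=(2\pi/\ell)\mathbb Z^q\setminus\{0\}$ and $\mathrm{cas}=\cos+\sin$. For $\xi\in\Xi$, define

$$e_{i\xi}(y)=\ell^{-q/2}\mathrm{cas}(\xi\cdot y)1_{D_i}(y),\qquad\sigma_\xi=\frac{(2\pi)^q}{c_q|\xi|^{q+1}},\qquad k_{i\xi}=\Omega_qV\Big(\frac{|\xi|}{2\pi r_i}\Big)^q.$$

The $e_{i\xi}$ are orthonormal for Lebesgue measure. In sums with even weights, $\mathrm{cas}(\xi\cdot y)\,\mathrm{cas}(\xi\cdot y')$ may be replaced by $\cos(\xi\cdot(y-y'))$. Counting lattice points and substituting, we obtain

$$\#\{\xi:k_{i\xi}\le t\}\sim\frac{\ell^qr_i^q}{V}\,t,\qquad\sigma_\xi=\frac{\gamma_q}2V^{\alpha-1}r_i^{-q-1}k_{i\xi}^{1-\alpha}. \tag{6}$$

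In particular, when all pairs are listed by increasing $k_{i\xi}$, the position of $(i,\xi)$ is asymptotic to $k_{i\xi}$. Define on $L^2(\nu)$

$$K^\circ=\sum_{i,\xi}\sigma_\xi\,(1_Be_{i\xi})\otimes(1_Be_{i\xi}).$$

**Lemma 4.** The singular values of $K_B-K^\circ$ decay faster than every power.

*Proof.* Let $\vartheta$ be smooth and radial, equal to zero near the origin and to one for $|\xi|\ge\pi/\ell$. Put

$$\psi_0(z)=c_q^{-1}\int\vartheta(\xi)|\xi|^{-q-1}\cos(\xi\cdot z)\,d\xi.$$

By (1), $\psi_0(z)+|z|$ is smooth. Integration by parts shows that $\psi_0$ is smooth away from the origin and that all its derivatives decay rapidly at infinity. Poisson summation gives

$$\psi(z):=\ell^{-q}\sum_{\xi\in\Xi}\sigma_\xi\cos(\xi\cdot z)=\sum_{j\in\mathbb Z^q}\psi_0(z+\ell j).$$

Thus $\psi(z)+|z|$ is smooth on $(-\ell,\ell)^q$.

On $B\times B$, the kernel of $K^\circ$ is $\psi(y-y')$ within a cube and zero between different cubes, where $|y-y'|$ is smooth. So, apart from the term $|y|+|y'|$ of rank at most two, the kernel of $K_B-K^\circ$ is the restriction to $B\times B$ of a compactly supported smooth function. Truncating the Fourier series of that function on a large cube gives approximations of rank $O(k)$ with uniform error $O(k^{-r})$, for every $r$. ∎

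## D Proof of Theorem 2(i)

Put $G_{i\xi}=A^*(1_Be_{i\xi})$ and $t_i=\mathbb E[S^21_{B\cap D_i}(Y)]$. Then

$$A^*K^\circ A=\sum_{i,\xi}\sigma_\xi\,G_{i\xi}\otimes G_{i\xi}.$$

Let $F$ be the product Fejér kernel of period $\ell$ and order $L$. It has mean one and satisfies $0\le F\le L^q$. Its coefficients are $\widehat F(2\pi j/\ell)=\prod_b(1-|j_b|/L)_+$. The weights $w_y=L^{-q}F(Y-y)1_{B\cap D_i}(Y)$ lie in $[0,1]$ and satisfy

$$\mathbb Ew_y\le f_i(\ell/L)^q,\qquad\int_{D_i}\mathbb E[S^2w_y]\,dy=t_i(\ell/L)^q.$$

For large $L$, Parseval's identity and (4) give

$$\sum_{\xi\in\Xi}\widehat F(\xi)^2\|G_{i\xi}\|^2\le(L/\ell)^{2q}\int_{D_i}\|\mathbb E[\omega w_y]\|^2dy\le2f_it_i\log\frac{L^q}{f_i\ell^q}.$$

Taking $L=\lceil R\log R\rceil$, we obtain, uniformly over models,

$$\sum_{|\xi|\le R}\|G_{i\xi}\|^2\le(2q+o(1))f_it_i\log R. \tag{7}$$

Apply (3) with the pairs listed by increasing $k_{i\xi}$, and split the sum at $R=N^{1/q}\log N$. By (7) on dyadic shells, the terms with $|\xi|>R$ contribute $O(N^{\alpha-1}R^{-q-1}\log R)=o(1)$. For the other terms, (6) and (7) give

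$$\Lambda_N(A^*K^\circ A)\le\Big(\gamma_qV^{\alpha-1}\sum_ir_i^{-q-1}f_it_i+o(1)\Big)\log N.$$

In the Gaussian case, $t_i\le\ell^qf_is_i$. In the elliptical case, $r_i^{-q-1}f_i$ does not depend on $i$, and $\sum t_i\le1=\sum\ell^qf_is_i$. Either way, the sum in the display is at most $\sum\ell^qr_i^{-q-1}f_i^2s_i=V$. Hence $\overline\Lambda(A^*K^\circ A)\le C_\star(f_0)$. By Lemma 4 and (2), the same bound holds for $A^*K_BA$.

Finally, $K\le(1+\varepsilon)K_B+(1+\varepsilon^{-1})K_{B^c}$. Lemma 3 and (2) therefore give

$$\overline\Lambda(W)\le\frac{1+\varepsilon}{(1-\varepsilon)^\alpha}C_\star(f_0)+C_{q,\varepsilon}\|f1_{B^c}\|_{q/(q+1)}.$$

Let $\ell\to0$, then let $\int_{B_0^c}(f+f^{q/(q+1)})\to0$, and then let $\varepsilon\to0$. ∎

## E Gaussian Scores with Prescribed Conditional Means

**Lemma 5.** Let $\rho$ be a probability measure with bounded density on the torus $\mathbb R^q/\ell\mathbb Z^q$. Let $\tau_\xi=|\xi|^{q+1}h(|\xi|)$, where $h\ge0$ is nonincreasing, and suppose that

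$$\limsup_{R\to\infty}\frac1{\log R}\sum_{|\xi|\le R}\tau_\xi<2q.$$

Put $\zeta_\xi(y)=\sqrt{\tau_\xi}\,\mathrm{cas}(\xi\cdot y)$. Then $Y\sim\rho$ can be coupled with independent standard normals $(g_\xi)_{\xi\in\Xi}$ so that

$$\sum_\xi\mathbb E\big(\mathbb E[g_\xi|Y]-\zeta_\xi(Y)\big)^2<\infty.$$

*Proof.* First keep only the frequencies $|\xi|\le R_*$, so that $\zeta(y)$ is a finite vector. No constant below depends on $R_*$. Choose $\beta<2q$ with $\sum_{|\xi|\le R}\tau_\xi\le\beta\log R+C$ for $R\ge1$.

*Step 1: High frequencies decorrelate.* Monotonicity gives $h(R)\le CR^{-2q-1}\log(2R)$. Let $R\le R'\le2R$. Along any coordinate line of the lattice, the sequence $\tau_\xi1\{R<|\xi|\le R'\}$ has total variation at most $CR^{-q}\log(2R)$, because its factors are monotone on a bounded number of intervals. Only $O(R^{q-1})$ parallel lines meet this shell.

Write $\|z\|_{\mathbb T}$ for the distance from $z$ to $\ell\mathbb Z^q$. Sum by parts along a coordinate in which $z$ is farthest from $\ell\mathbb Z$, and add over dyadic shells. This gives

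$$\Big|\sum_{R<|\xi|\le R_*}\tau_\xi\cos(\xi\cdot z)\Big|\le\frac{C\log(2R)}{R\,\|z\|_{\mathbb T}}. \tag{8}$$

*Step 2: The random shift has bounded entropy.* Let $Z$ be a standard Gaussian vector independent of $Y$. Relative to standard Gaussian measure, $\zeta(Y)+Z$ has density

$$H(x)=\int\exp\big(\langle\zeta(y),x\rangle-|\zeta(y)|^2/2\big)\,d\rho(y).$$

Fix $y_0$. For $j\ge1$, let

$$E_j=\{y:q\ell e^{-j}<\|y-y_0\|_{\mathbb T}\le q\ell e^{1-j}\},$$

and let $H_j$ be the contribution of $E_j$ to $H(\zeta(y_0)+Z)$. Let $u_j$ be $\zeta(y_0)$ with the coordinates $|\xi|>je^j$ set to zero.

Then $|u_j|^2\le\beta(j+\log j)+C$. By (8), $\langle\zeta(y),\zeta(y_0)-u_j\rangle\le C$ on $E_j$. Therefore

$$\mathbb E\big[H_je^{-\langle u_j,Z\rangle}\big]=\int_{E_j}e^{\langle\zeta(y),\,\zeta(y_0)-u_j\rangle+|u_j|^2/2}\,d\rho(y)\le Ce^{-qj+|u_j|^2/2}.$$

Choose $\theta\in(0,1)$ with $\beta<2q(1-\theta)$. Hölder's inequality gives

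$$\mathbb EH_j^\theta\le\big(\mathbb E[H_je^{-\langle u_j,Z\rangle}]\big)^\theta\big(\mathbb Ee^{\frac\theta{1-\theta}\langle u_j,Z\rangle}\big)^{1-\theta}\le C\exp\Big(\theta\Big[\frac{|u_j|^2}{2(1-\theta)}-qj\Big]\Big).$$

This is summable in $j$, uniformly in $y_0$. Since $(\sum H_j)^\theta\le\sum H_j^\theta$, Jensen's inequality bounds the relative entropy:

$$\mathbb E\log H(\zeta(Y)+Z)\le C.$$

*Step 3: Correction to an exact Gaussian.* Talagrand's inequality, followed by gluing of couplings, gives a standard Gaussian $g$ defined jointly with $(Y,Z)$ such that $\mathbb E|g-\zeta(Y)-Z|^2\le C$.

Complete $g$ and $Z$ to infinite sequences with fresh normals. The laws of $(Y,Z)$ and of $g$ do not depend on $R_*$. Hence the joint laws have a weak limit along a subsequence $R_*\to\infty$, in the product topology. Lower semicontinuity of each finite partial sum gives, in the limit,

$$\sum_\xi\mathbb E\big(g_\xi-\zeta_\xi(Y)-Z_\xi\big)^2\le C.$$

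Conditioning on $Y$ completes the proof. ∎

## F Proof of Theorem 2(ii)

We prove the following claim. *If $\Lambda(a)<C_\star(f)$ and $0<\varepsilon<1/6$, then some model satisfies*

$$\mu_{\lceil(1-6\varepsilon)k\rceil}\ge(1-6\varepsilon)a_k\quad\text{for all large }k. \tag{9}$$

This suffices. With $b=1-6\varepsilon$, the sequence $\tilde a_k=b^{-1}a_{\lceil bk\rceil}$ has $\Lambda(\tilde a)=b^{-1-\alpha}\Lambda(a)$, which is less than $C_\star(f)$ for small $\varepsilon$. Applying (9) to $\tilde a$ gives $\mu_k\ge a_k$ from some $k_0$ on. Lemma 1(ii) then realizes the sequence $\min(a_k,a_{k_0})$.

To prove (9), we may add a small multiple of $k^{-\alpha}$ to $a_k$, and so assume $a_k\ge ck^{-\alpha}$. Choose $B_0$ with $C_\star(f1_{B_0})>\Lambda(a)$. Take $\ell$ small enough that $C_\star(f_0)>\Lambda(a)$. One further smallness condition on $\ell$ appears below.

**The model.** Define

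$$\tau_{i\xi}=\frac{a(k_{i\xi})}{\sigma_\xi\ell^qf_i^2s_i}=\frac{2\,k_{i\xi}^{\alpha-1}a(k_{i\xi})}{\gamma_qV^{\alpha-1}\ell^qr_i^q}.$$

By (6), $\sum_{\xi:k_{i\xi}\le t}k_{i\xi}^{\alpha-1}\sim(\ell^qr_i^q/V)\,t^\alpha/\alpha$. Since $a$ is nonincreasing, summation by parts gives

$$\limsup_R\frac1{\log R}\sum_{|\xi|\le R}\tau_{i\xi}\le\frac{2q\,\Lambda(a)}{C_\star(f_0)}<2q.$$

Index the scores by the pairs $(i,\xi)$, and draw $Y\sim\nu$. On the event $Y\in B\cap D_i$, couple $(g_{i\xi})_\xi$ with $Y$ by Lemma 5, and use fresh normals for all other coordinates. On $Y\notin B$, use fresh normals throughout. Given any one of these events, $g$ is a standard normal sequence.

In the Gaussian case take $S=1$. In the elliptical case take $S^2=\sum_is_i1_{B\cap D_i}(Y)$. This is independent of $g$, and $\mathbb ES^2\le1$. Normalizing $S$ only increases $W$, so we work without normalizing.

For finitely supported $h$, put $u_h=\sum h_{i\xi}(s_i\ell^q\tau_{i\xi})^{1/2}e_{i\xi}$. By construction,

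$$Ah=1_Bu_h+A_1h,\qquad W=A^*K_BA,$$

where $A_1$ is Hilbert–Schmidt.

**The eigenvalues.** Define $Tu=(\sqrt{\sigma_\xi}\int ue_{i\xi}\,dy)_{i,\xi}$. Then

$$\langle u,K^\circ u\rangle_{L^2(\nu)}=\|T(f1_Bu)\|^2,\qquad T(f_0u_h)=\big(\sqrt{a(k_{i\xi})}\,h_{i\xi}\big)_{i,\xi}.$$

Let $h$ be supported on $\{\varepsilon k<k_{i\xi}\le k\}$. Such vectors form a space of dimension $(1-\varepsilon+o(1))k$. By (6), the number $x=\|T(f_0u_h)\|$ satisfies

$$x^2\ge a_k\|h\|^2,\qquad x^2\ge ck^{1-\alpha}\|u_h\|_2^2.$$

This $c$, and the constants $C$ below, do not depend on $\ell$. For large $k$ we impose four restrictions, each of codimension at most $(\varepsilon+o(1))k$.

1. Require $\chi u_h\perp e_{i\xi}$ whenever $k_{i\xi}\le\varepsilon k$. Then $\|T(\chi u_h)\|^2\le C(\varepsilon k)^{1-\alpha}\|\chi u_h\|_2^2$.

2. On the span of $\{e_{i\xi}:k_{i\xi}\le k\}$, the form $\|\chi u\|_2^2$ has trace at most $Ck\|\chi\|_2^2$, by (6) and $e_{i\xi}^2\le2\ell^{-q}$. We may therefore require $\|\chi u_h\|_2^2\le C\varepsilon^{-1}\|\chi\|_2^2\|u_h\|_2^2$.

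3. The singular values of $T$ are $O(j^{(1-\alpha)/2})$ and those of $A_1$ are $o(j^{-1/2})$. Since $f1_B$ is bounded, those of $h\mapsto T(f1_BA_1h)$ are $o(j^{-\alpha/2})$. We may therefore require $\|T(f1_BA_1h)\|\le\varepsilon\sqrt{a_k}\|h\|\le\varepsilon x$.

4. By Lemma 4, we may require $|\langle Ah,(K_B-K^\circ)Ah\rangle|\le\varepsilon a_k\|h\|^2$.

The first two restrictions give $\|T(\chi u_h)\|^2\le C\varepsilon^{-\alpha}\|\chi\|_2^2\,x^2$. This is at most $\varepsilon^2x^2$ if $\ell$ was chosen small enough. Since $f1_BAh=f_0u_h-\chi u_h+f1_BA_1h$, we conclude that

$$\langle Wh,h\rangle\ge(1-2\varepsilon)^2x^2-\varepsilon a_k\|h\|^2\ge(1-5\varepsilon)a_k\|h\|^2$$

on a subspace of dimension at least $(1-5\varepsilon-o(1))k$. The min–max principle gives (9). ∎

## G Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 2(i).

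Assume (iii). Apply Theorem 2(ii) to the uniform law on the unit cube and to a small multiple of $\mu_k+k^{-\alpha}$. This gives a Gaussian model whose $k$-th eigenvalue is at least $c\mu_k$ for every $k$. Multiply $Y$ by $1/c$ and apply Lemma 1(ii). ∎

**Proof of Theorem 3.** The upper bound follows from $\mu_dd^\alpha/\alpha\le\Lambda_d(W)$ and Theorem 2(i).

Suppose that, for some $0<c<C_\star(f)$, the supremum is less than $\alpha c\,d^{-\alpha}\log d$ for infinitely many $d$. Choose $2\le d_1<d_2<\cdots$ among them with $\log d_{j-1}=o(\log d_j)$. Put $d_0=0$ and

$$a_k=\alpha c\,d_j^{-\alpha}\log d_j\qquad(d_{j-1}<k\le d_j).$$

For $d_{j-1}<N\le d_j$,

$$\Lambda_N(a)\le(c+o(1))\big[\log d_{j-1}+(N/d_j)^\alpha\log d_j\big].$$

If $N\le\sqrt{d_j}$, the first term in brackets is at most $\log N$ and the second is $o(1)$. Otherwise, the first is $o(\log N)$ and the second is at most $\log N$, because $t^{-\alpha}\log t$ decreases on $[2,\infty)$. Thus $\Lambda(a)\le c$. Theorem 2(ii) gives a model with $\mu_{d_j}=a_{d_j}$ for large $j$, a contradiction.

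For the last assertion, start from any model. By Lemma 1(ii), we may take $W$ to be $\mu_d$ times the projection on the first $d$ coordinates. Redraw $Y$ from its conditional law given $(\omega_1,\dots,\omega_d)$, using fresh randomness. The result is a $d$-index model with the same law of $(\omega_1,\dots,\omega_d,Y)$. It has the same $W$, because $\mathbb E[\omega_j|\omega_1,\dots,\omega_d]=0$ for $j>d$. ∎

## H Proof of Theorem 4

The estimator is equivariant under invertible linear maps. We may therefore assume that the truncated predictor is standard normal in $\mathbb R^m$, and that its first $d$ coordinates $U$ are the indices.

On $\mathcal F$, let $\Sigma=\mathrm{var}\,\Phi(Y)$, $Hv=\mathbb E[U\langle\Phi(Y),v\rangle]$ and $\Sigma_1=H^*H$. Then $\Sigma_1\le\Sigma$, and $\lambda_j(\Sigma_1)=\mu_j$. The operator $\Sigma$ depends only on $\nu$, so Theorem 3 and Lemma 3 give

$$cj^{-\alpha}\le\lambda_j(\Sigma)\le Cj^{1-\alpha}. \tag{10}$$

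**Step 1: The limiting overlap.** Regress $\langle\Phi(Y_i),v\rangle$ on the $m$ coordinates by least squares, with an intercept. Let $\widehat Bv=(\widehat B_1v,\widehat B_2v)\in\mathbb R^d\times\mathbb R^{m-d}$ be the slopes. Let $\langle\widehat\Theta v,v\rangle$ be the sample variance of the fitted values.

If $\widehat H$ is the sample cross-covariance, then $\widehat M_m=\widehat H\widehat H^*$, $\widehat B=\widehat\Gamma_m^{-1}\widehat H$ and $\widehat\Theta=\widehat H^*\widehat\Gamma_m^{-1}\widehat H$. Hence the estimated subspace is the image under $\widehat B$ of a top-$d$ eigenspace of $\widehat\Theta$.

Let $\mathbf U$ be the centered matrix of indices and $\mathbf N$ the matrix of remaining coordinates. Let $P$ project off the constants and the columns of $\mathbf U$. With $\varphi=(\langle\Phi(Y_i),v\rangle)_i$,

$$\widehat B_2v=(P\mathbf N)^\dagger P\varphi,\qquad\widehat B_1v=\mathbf U^\dagger\varphi-\mathbf U^\dagger\mathbf N\,\widehat B_2v.$$

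Condition on the indices and responses. On the range of $P$, the matrix $P\mathbf N$ is standard Gaussian of size $(n-d-1)\times(m-d)$. It is independent of $\mathbf U^\dagger\mathbf N$, whose columns are independent and centered with variance $O_{\mathbb P}(1/n)$.

Put $\rho=\delta/(1-\delta)$. We have $|P\varphi|^2/n\to\langle(\Sigma-\Sigma_1)v,v\rangle$, and the inverse Wishart trace $\mathrm{tr}(\mathbf N^\top P\mathbf N)^{-1}$ tends to $\rho$. Rotation invariance now gives, in probability and on each fixed finite-dimensional subspace of $\mathcal F$,

$$\widehat B_1\to H,\qquad\widehat B_2^*\widehat B_2\to\rho(\Sigma-\Sigma_1),\qquad\widehat\Theta\to\Theta:=\Sigma_1+\delta(\Sigma-\Sigma_1).$$

These limits also hold in operator norm. Indeed, let $\Pi$ be a finite-rank projection and $\widehat\Sigma$ the sample covariance of $\Phi(Y)$. With probability tending to one, both $\mathrm{tr}((I-\Pi)\widehat\Theta)$ and the conditional mean of $\|\widehat B(I-\Pi)\|_{\rm HS}^2$ are at most $C_\delta\,\mathrm{tr}((I-\Pi)\widehat\Sigma)$. The last trace tends to $\mathrm{tr}((I-\Pi)\Sigma)$, which can be made arbitrarily small.

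Since $\lambda_d(\Theta)\ge\delta\lambda_d(\Sigma)>0$, the top-$d$ eigenspaces of $\widehat\Theta$ approach the compact set of top-$d$ eigenspaces $\mathcal V$ of $\Theta$. For such a $\mathcal V$, let $t_1,\dots,t_d\in[0,1]$ be the eigenvalues of the form $\Sigma_1$ relative to $\Sigma$ on $\mathcal V$. It follows that $\mathcal O_n$ approaches, in probability, the set of values

$$\mathcal O(\mathcal V)=\sum_{j=1}^d\frac{t_j}{t_j+\rho(1-t_j)}. \tag{11}$$

**Step 2: The entropy bound.** Let $R$ be the projection in $L^2(\nu)$ onto the functions $u=\langle\Phi-\mathbb E\Phi,v\rangle$ with $v\in\mathcal V$. Then $\sum_jt_j=\|RA\|_{\rm HS}^2$.

Since $\Sigma\ge\Theta$, these functions satisfy $\|u\|^2\ge\lambda_d(\Theta)\|v\|^2$. Take $Q_L$ from Lemma 3 with $B=\mathbb R^q$. As $I-Q_L$ annihilates constants,

$$\mathrm{tr}((I-Q_L)R)\le\frac{\mathrm{tr}((I-Q_L)K)}{\lambda_d(\Theta)}\le\frac{CL^{-1/q}}{\lambda_d(\Theta)}.$$

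Choosing $L=\lceil\lambda_d(\Theta)^{-q}\rceil$ and applying (5) gives

$$\sum_jt_j\le C\log\big(2+1/\lambda_d(\Theta)\big), \tag{12}$$

where $C$ depends only on $\nu$.

**Step 3: Proof of (i).** Take $c_2\ge1$. By (10), $\lambda_d(\Theta)\ge cd^{-\alpha-1}$. Every denominator in (11) is at least $\delta$. Hence (12) gives $\mathcal O(\mathcal V)\le C\log d/\delta\le Cd/c_2$. This is less than $\varepsilon d$ for large $c_2$.

**Step 4: Proof of (ii).** By Theorem 3 and its proof, there is a Gaussian model with indices $\omega_1,\dots,\omega_d$ and $\mu_d\ge cd^{-\alpha}\log d$. Take $c_1\le1$ and put $x_j=(t_j+\delta)d/\log d$.

Since $\Theta\ge\Sigma_1$, (12) gives $\sum_jx_j\le Cd$. In the other direction, interlacing, (10) and $d!\ge(d/e)^d$ give

$$\prod_j(t_j+\delta)\ge\frac{\det(\Theta|_{\mathcal V})}{\det(\Sigma|_{\mathcal V})}\ge\prod_{j\le d}\frac{\mu_j}{\lambda_j(\Sigma)}\ge\Big(\frac{c\log d}d\Big)^d.$$

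Together these bounds imply $\sum_j\log_+(1/x_j)\le Cd$. Thus at most $Cd/\log(1/c_1)$ indices have $x_j\le\sqrt{c_1}$. Every other index has $t_j/\delta\ge c_1^{-1/2}-1$, and its term in (11) is at least $t_j/(t_j+2\delta)$. Therefore $\mathcal O(\mathcal V)>(1-\varepsilon)d$ for small $c_1$. ∎
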